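# Optimal Regret Bounds for Mixed Profiles in Empirical Games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When the payoffs of a game are available only through a simulator, an analyst typically averages noisy samples, solves the resulting empirical game, and asks how far the solution is from an equilibrium of the actual game. The usual measure is the regret $\epsilon(s)$, the most that any player gains by deviating from the profile $s$. The statistical question is how well the empirical regret $\hat\epsilon(s)$ estimates it. The question is delicate because $s$ is usually chosen after looking at the data.

Vorobeychik [2007, Theorem 6] gave a distribution-free answer for mixed profiles. Consider $m$ players with at most $K$ strategies each, a set $A$ of pure profiles, and $n$ samples per profile from an interval of length $R$. His theorem then gives (Corollary 8 there)

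$$\Pr\{|\epsilon(s)-\hat\epsilon(s)|\ge\gamma\}\le m|A|(K+1)\exp\{-\gamma^2n/(2R^2)\}.\tag{1}$$

Later work obtained such bounds simultaneously for all profiles [Tuyls et al., 2018]. They have since been refined using Rademacher averages, variances and pruning [Areyan Viqueira et al., 2019, Cousins et al., 2022, Mishra et al., 2022]; see Wellman et al. [2024] for a survey. Jecmen et al. [2020] sample adaptively to evaluate one given profile. Closest to this work, Lanier et al. [2026] weight the payoff errors in a two-player game by the opponent's mixture, although their statistical term is still a uniform confidence radius for the entries. At a given noise level, the guarantee for a profile chosen from the data has thus remained of order $\sqrt{\log|A|/n}$, however much the players mix.

Mixing has two opposing effects. It averages independent errors, and it gives the analyst more ways to fit them. I determine the balance between these effects.

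- For every family of profiles of the form $T_1\times\dots\times T_m$, from a single profile to all profiles, Theorem 5 gives the optimal error of regret estimation up to a universal constant. The constant does not depend on the number of players, and the lower bound holds for every estimator.
- Theorem 9 gives an explicit confidence band that is valid for all mixed profiles at once. It is optimal at each profile up to a factor $O(\sqrt{\log m})$, and this factor is unavoidable.

For example, suppose that each player mixes uniformly over $k\le K/2$ of $K$ strategies, with the supports chosen from the data. At constant confidence the optimal error has order

$$R\sqrt{\frac{m\log(eK/k)}{n\,k^{m-2}}},\qquad\text{compared with the earlier}\qquad R\sqrt{\frac{m\log K}{n}}.$$

With two players, selection cancels almost all of the benefit of averaging. Each additional player contributes a further factor $k^{-1/2}$.

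These gains rely on independent simulation of different profiles, or on the weaker Definition 1 below. Bound (1) needs no such assumption, but an error shared by many profiles cannot be averaged away. My optimality claims concern data sets with $n$ samples per profile and a common noise level. They do not cover adaptive sampling.

The main tool is a two-sided estimate for the maximum of a Gaussian tensor over a product of sets of nonnegative vectors. The classical bound of Chevet [1978] extends to tensors by adding one Gaussian width per factor, but it loses a factor $\sqrt m$ even on pure strategies. I instead add logarithms of a penalized Wills functional [Vitale, 1996], building on the comparison and covering arguments of Mourtada [2023].

## 2 Preliminaries

### 2.1 Notation

There are $m\ge2$ players. Player $i$ has a set $A_i$ of $K_i\ge2$ pure strategies, a simplex $S_i$ of mixed strategies, and a payoff function $u_i$ on $A=\prod_iA_i$. Let $K=\max_iK_i$ and $S=\prod_iS_i$. The regret of $s\in S$ is

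$$\epsilon(s)=\max_i\max_{b\in A_i}\sum_{b'\in A_i}s_i(b')\,[u_i(b,s_{-i})-u_i(b',s_{-i})].\tag{2}$$

I identify $s_{-i}$ with the vector $\bigotimes_{j\ne i}s_j\in\mathbb R^{A_{-i}}$. The norm $\|\cdot\|$ is Euclidean, so $\|s_{-i}\|=\prod_{j\ne i}\|s_j\|$.

The letters $g$ and $G$ denote standard normal vectors of the appropriate dimension. The *width* of a bounded set $V$ is $w(V)=E\sup_{v\in V}\langle g,v\rangle$. Logarithms are natural, and $\delta\in(0,1)$ is a failure probability. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.2 Empirical Games

The data contain $n$ unbiased samples of each $u_i(a)$. Their average is $\hat u_i(a)$, and $\hat\epsilon$ is defined by (2) with $\hat u$ in place of $u$. For random vectors, write $X\preceq Y$ if $Ef(X)\le Ef(Y)$ for every convex $f$.

**Definition 1.** *An empirical game has* noise level $\tau$ *if $\hat u_i-u_i\preceq\tau G$ in $\mathbb R^A$ for every $i$.*

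This allows arbitrary dependence between the payoffs of different players.

**Lemma 1.** *Suppose that each player's samples are independent. If they are normal with variance at most $\sigma^2$, the game has noise level $\sigma/\sqrt n$. If each lies in an interval of length $R$, it has noise level $R\sqrt{\pi/(8n)}$.*

Proofs that are not given in the text appear in the Appendix.

The lower bounds hold for $\delta\le1/16$ in each of two *test models*, in which all samples are independent.

- In the *normal model*, payoffs are arbitrary, the noise is $N(0,\sigma^2)$, $n\ge1$, and $\tau=\sigma/\sqrt n$.
- In the *Bernoulli model*, payoffs lie in $[0,1]$, samples lie in $\{0,1\}$, $n\ge2\log(2|A|/\delta)$, and $\tau=\sqrt{\pi/(8n)}$.

An *estimator* is any rule, possibly randomized, that maps the data to a function $\tilde\epsilon$ on $S$.

## 3 Distribution-Free Bounds

### 3.1 Bounds on Families of Mixed Profiles

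The first lemma reduces regret errors to signed averages of payoff errors. Lanier et al. [2026, Lemma 1] use a similar signed inequality for two players.

**Lemma 2.** *Suppose the noise level is $\tau$. Let $e_i=\hat u_i-u_i$, and for distinct $b,b'\in A_i$ let $\xi_{ibb'}=(e_i(b,\cdot)-e_i(b',\cdot))/(\sqrt2\tau)$. Then $\xi_{ibb'}\preceq G$, and for all $s\in S$,*

$$|\epsilon(s)-\hat\epsilon(s)|\le\sqrt2\,\tau\max_i\max_{b\ne b'}\langle\xi_{ibb'},s_{-i}\rangle.$$

*Proof.* Linear maps preserve $\preceq$. The inequality follows from (2) and the identity $\xi_{ib'b}=-\xi_{ibb'}$. □

Now fix a family $T=\prod_jT_j$, where each $T_j\subseteq S_j$ is nonempty and closed. Put $\rho_j=\max_{x\in T_j}\|x\|$ and $\rho_{-i}=\prod_{j\ne i}\rho_j$. Number the players so that $\rho_{-1}\ge\dots\ge\rho_{-m}$.

**Definition 2.** *The* selection cost *of player $j$ at scale $t\ge0$ is*

$$L_j(t)=\log E\max_{x\in T_j}\exp\left\{t\,\frac{\langle g,x\rangle}{\|x\|}-\frac{t^2}2-t^2\Big(\frac{\rho_j}{\|x\|}-1\Big)\right\}.$$

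*Write $L_{-i}=\sum_{j\ne i}L_j$.*

This cost is a continuous function of $t$, and it involves only the strategies of one player. It satisfies $0\le L_j(t)\le\log|T_j|$. The next proposition relates these separate costs, in both directions, to the joint quantity

$$W_i=\rho_{-i}^{-1}\,E\max_{s\in T}|\langle G,s_{-i}\rangle|.$$

**Proposition 3.** *(a) If $\xi\preceq G$, then for every $t>0$,*

$$\Pr\Big\{\max_{s\in T}\langle\xi,s_{-i}\rangle\ge\rho_{-i}t\Big\}\le\exp\{-t^2/2+L_{-i}(t)\}.$$

*(b) If $t\ge CW_i$, then $L_{-i}(t)\le t^2/4$.*

The same quantity limits the accuracy of every estimator.

**Proposition 4.** *In either test model, for every estimator and every $i$, there is a game in which*

$$\Pr\Big\{\sup_{s\in T}|\epsilon(s)-\tilde\epsilon(s)|\ge c\tau\rho_{-i}\Big(W_i+\sqrt{\log(iK_i/\delta)}\Big)\Big\}>\delta.$$

Let $t_i^*$ be the least $t>0$ such that

$$t^2/2-L_{-i}(t)\ge\log\big(i(i+1)K_i^2/\delta\big).$$

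It exists by Proposition 3(b). Define

$$\gamma^*(T,\delta)=\sqrt2\,\tau\max_i\rho_{-i}t_i^*.$$

**Theorem 5.** *(a) If the noise level is $\tau$, then for all $t_1,\dots,t_m>0$,*

$$\Pr\Big\{\max_{s\in T}|\epsilon(s)-\hat\epsilon(s)|\ge\sqrt2\,\tau\max_i\rho_{-i}t_i\Big\}\le\sum_iK_i(K_i-1)\,e^{-t_i^2/2+L_{-i}(t_i)}.$$

*In particular, with probability at least $1-\delta$ the error is below $\gamma^*(T,\delta)$ throughout $T$.*

*(b) In either test model, for every estimator there is a game in which*

$$\Pr\Big\{\sup_{s\in T}|\epsilon(s)-\tilde\epsilon(s)|\ge c\,\gamma^*(T,\delta)\Big\}>\delta.$$

*Proof.* Part (a) follows from Lemma 2, Proposition 3(a), and a union bound over $(i,b,b')$. For (b), Proposition 3(b) gives $t_i^*\le C(W_i+\sqrt{\log(iK_i/\delta)})$. Apply Proposition 4 to a player who attains the maximum in $\gamma^*$. □

Already at the two extremes, the theorem improves on (1) with explicit constants.

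**Corollary 6.** *Suppose that each player's samples are independent and lie in intervals of length $R$. For fixed $s\in S$,*

$$\Pr\{|\epsilon(s)-\hat\epsilon(s)|\ge\gamma\}\le\sum_iK_i(K_i-1)\exp\left\{-\frac{2\gamma^2n}{\pi R^2\|s_{-i}\|^2}\right\}.$$

*Furthermore,*

$$\Pr\Big\{\max_{s\in S}|\epsilon(s)-\hat\epsilon(s)|\ge\gamma\Big\}\le m|A|(K-1)\exp\left\{-\frac{2\gamma^2n}{\pi R^2}\right\}.$$

*Proof.* Take $\tau$ from Lemma 1. For $T=\{s\}$, all selection costs vanish. For the second bound, the right side of Lemma 2 is maximized at a pure profile. Apply Proposition 3(a) to the family of pure profiles, for which $\rho_j=1$ and $L_j\le\log K_j$. □

### 3.2 Bounds on All Mixed Profiles at Once

An analyst may not know beforehand which family will contain the solution. I therefore give a bound that adapts to whichever profile is found.

**Definition 3.** *For $x\in S_j$, let $\theta=x/\|x\|$, and let $\mu$ be the $\lceil K_j/2\rceil$-th largest entry of $\theta$. Let $y=\theta-\mu\mathbf 1$, and let $y_1^*\ge\dots\ge y^*_{K_j}$ be the absolute values of its entries. With $\lambda_k=\sqrt{\log(eK_j/k)}$, put*

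$$F_x(t)=\sum_{k=1}^{K_j}\lambda_k\min\{\lambda_k,\,ty_k^*\}.$$

*Let $D_i(s)$ be the least $t\ge1$ such that $\sum_{j\ne i}F_{s_j}(t)\le t^2$. Define*

$$\beta(s)=\tau\max_i\|s_{-i}\|\Big(D_i(s)+\sqrt{\log(K_i/\delta)}\Big).$$

Since $F_x(t)/t$ is nonincreasing, the defining inequality holds for every $t\ge D_i(s)$. Thus $\beta(s)$ can be computed by sorting and bisection. Weights like $\lambda_k$ are familiar from sparse regression [Bellec et al., 2018].

**Lemma 7.** *For every integer $t\ge1$, the set $V_{i,t}=\{s_{-i}/\|s_{-i}\|:D_i(s)\le t\}$ has width at most $Ct\sqrt{\log m}$.*

A *relabeling* of $s$ is a profile obtained by permuting the entries of each $s_j$.

**Lemma 8.** *If $T$ is the family of relabelings of $s$, then $D_i(s)\le CW_i$.*

**Theorem 9.** *(a) If the noise level is $\tau$, then with probability at least $1-\delta$,*

$$|\epsilon(s)-\hat\epsilon(s)|\le C\sqrt{\log m}\;\beta(s)\qquad\text{for all }s\in S.$$

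*(b) In either test model, for every $s\in S$ and every estimator, there is a game in which, with probability greater than $\delta$, the error at some relabeling of $s$ is at least $c\beta(s)$.*

*(c) Let every $K_j=3$ and $m\ge\log(1/\delta)$. Suppose that in every game of a test model, with probability at least $1-\delta$, an estimator has error at most $M\beta(s)$ for all $s$. Then $M\ge c\sqrt{\log m}$.*

By (b), any valid band whose width is nonrandom and ignores the names of strategies must have width at least $c\beta(s)$ at every profile. For a fixed number of players, the band in (a) is therefore optimal up to a constant at every profile.

**Corollary 10.** *Let every $K_j=K$, and let $T$ consist of the profiles in which each player is uniform on some $k$ strategies, where $k\le K/2$ is given. Then $\gamma^*(T,\delta)$ is within universal constant factors of*

$$\tau\sqrt{\frac{mk\log(eK/k)+\log(1/\delta)}{k^{m-1}}}.$$

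**Corollary 11.** *Let $k(s)=\min_j\|s_j\|^{-2}$. If the noise level is $\tau$, then with probability at least $1-\delta$, every Nash equilibrium $s$ of the empirical game satisfies*

$$\epsilon(s)\le C\tau m\sqrt{\frac{\log m\,\log(K/\delta)}{k(s)^{m-2}}}.$$

Consider three players and samples in $[0,1]$. A single sample per profile then certifies every empirical equilibrium with $k(s)\gg\log(K/\delta)$ as an approximate equilibrium of the actual game. At that sample size, (1) gives no information.

### 3.3 Bounds Under Finite Second Moments

Vorobeychik [2007, Corollary 7] also treats finite variance, where his error bound grows polynomially in $|A|$ and $1/\delta$. If the payoffs themselves are bounded, a different estimator recovers the rates above. I combine the truncation of Catoni [2012] with the method of chaining mean estimators due to Bartl and Mendelson [2025]. I make no claim about the computational cost of this estimator.

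**Proposition 12.** *Suppose that each player's samples are independent with second moments at most $\sigma^2$, and put $\tau=\sigma/\sqrt n$. For every $T$ and $\delta$, some estimator has error at most $C\gamma^*(T,\delta)$ throughout $T$ with probability at least $1-\delta$. For every $\delta$, some estimator satisfies the bound of Theorem 9(a).*

## Appendix

## A Proofs

I use the following standard facts [Ledoux and Talagrand, 1991, Talagrand, 2021].

- **(F1)** *Sudakov–Fernique.* An $M$-Lipschitz image of $V$ has width at most $Mw(V)$.
- **(F2)** *Sudakov minoration.* If $V$ contains $N$ points at mutual distance at least $r$, then $w(V)\ge cr\sqrt{\log N}$.
- **(F3)** *Gaussian concentration.* If $\|v\|\le\rho$ on $V$, then $Z=\sup_{v\in V}\langle g,v\rangle$ satisfies $Ee^{t(Z-w(V))}\le e^{t^2\rho^2/2}$ for all real $t$. Hence $\operatorname{Var}Z\le\rho^2$. It also follows that the width of a union of $N$ such sets exceeds the largest of their widths by at most $\rho\sqrt{2\log N}$.
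- **(F4)** *Contraction principle.* For independent random signs $\zeta_a$, numbers $|\alpha_a|\le1$, vectors $v_a$, and any seminorm $\|\cdot\|_*$, we have $\Pr\{\|\sum_a\alpha_a\zeta_av_a\|_*\ge x\}\le2\Pr\{\|\sum_a\zeta_av_a\|_*\ge x\}$.
- **(F5)** *Majorizing measure theorem.* There are maps $\pi_l:V\to V$, $l\ge0$, such that $\pi_l$ takes at most $2^{2^l}$ values and $\sum_l2^{l/2}\|v-\pi_lv\|\le Cw(V)$ for all $v\in V$.

When a player $i$ is fixed, I put $\theta_j=s_j/\|s_j\|$ for $j\ne i$. I write $\theta$ for the concatenation of these vectors and $\otimes\theta$ for their tensor product.

Let $d=\|\theta-\theta'\|$. The numbers $\langle\theta_j,\theta'_j\rangle$ lie in $[0,1]$, and their deficits from 1 sum to $d^2/2$. Their product therefore lies between $1-d^2/2$ and $e^{-d^2/2}$. It follows that

$$\tfrac12\min\{\|\theta-\theta'\|,2\}\le\|{\otimes\theta}-{\otimes\theta'}\|\le\|\theta-\theta'\|.\tag{3}$$

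### A.1 Proof of Lemma 1

The order $\preceq$ passes from independent coordinates to vectors, by replacing one coordinate at a time. It is also preserved by linear maps. So it suffices to treat a single centered sample, and the normal case is immediate.

For the bounded case, rescale so that $X\in[0,1]$, with mean $p\in(0,1)$. Let $g$ be a scalar standard normal variable with density $\phi$. Choose $q$ with $\Pr\{g>q\}=p$, and let $B=\mathbf 1\{g>q\}$. By convexity and Jensen's inequality,

$$X-p\preceq B-p=\kappa E[g\mid B]\preceq\kappa g,\qquad\kappa=p(1-p)/\phi(q).$$

A square contains its inscribed disc, so $(1-2p)^2=\Pr\{|g|\le|q|\}^2\ge1-e^{-q^2/2}$. Thus $4p(1-p)\le\sqrt{2\pi}\,\phi(q)$, which gives $\kappa\le\sqrt{\pi/8}$.

### A.2 Proof of Proposition 3

I need the comparison theorem of Mourtada [2023, Theorem 4.1], extended to allow penalties.

**Claim.** *Suppose that $\|x_\alpha-x_{\alpha'}\|\le\|y_\alpha-y_{\alpha'}\|$ for all indices $\alpha,\alpha'$ in a countable set. Then for any real numbers $h_\alpha$,*

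$$E\sup_\alpha e^{\langle g,x_\alpha\rangle-\|x_\alpha\|^2/2-h_\alpha}\le E\sup_\alpha e^{\langle g,y_\alpha\rangle-\|y_\alpha\|^2/2-h_\alpha}.$$

By monotone convergence, we may assume that the index set is finite. For $q>1$, let $\Psi(z)=(\sum_\alpha e^{qz_\alpha})^{1/q}$. Then $\partial_{\alpha\alpha'}\Psi\le0$ for $\alpha\ne\alpha'$, and $\sum_{\alpha'}\partial_{\alpha\alpha'}\Psi=\partial_\alpha\Psi$.

Let $\Sigma_0$ and $\Sigma_1$ be the Gram matrices of $(x_\alpha)$ and $(y_\alpha)$. Put $\Delta=\Sigma_1-\Sigma_0$ and $\Sigma_r=\Sigma_0+r\Delta$. Let $Z_r$ be normal with covariance $\Sigma_r$ and mean $-\operatorname{diag}(\Sigma_r)/2-h$. Gaussian integration by parts gives

$$\begin{aligned}\frac d{dr}E\Psi(Z_r)&=\frac12\sum_{\alpha,\alpha'}\Delta_{\alpha\alpha'}E\partial_{\alpha\alpha'}\Psi-\frac12\sum_\alpha\Delta_{\alpha\alpha}E\partial_\alpha\Psi\\&=-\frac14\sum_{\alpha\ne\alpha'}(\Delta_{\alpha\alpha}+\Delta_{\alpha'\alpha'}-2\Delta_{\alpha\alpha'})\,E\partial_{\alpha\alpha'}\Psi\ \ge\ 0.\end{aligned}$$

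Letting $q\to\infty$ proves the Claim. It extends to the compact index sets below by continuity.

**Part (a).** Put $p_j=\rho_j/\|s_j\|-1\ge0$ and $p=\sum_{j\ne i}p_j$. Since $\theta_j$ determines $s_j$, these are functions of $\theta$. We have $\otimes\theta=\prod_{j\ne i}(1+p_j)\,s_{-i}/\rho_{-i}$. By independence of the blocks of $g$,

$$e^{L_{-i}(t)}=E\max_{s\in T}\exp\{t\langle g,\theta\rangle-(m-1)t^2/2-t^2p\}.\tag{4}$$

Consider the convex function

$$f(\xi)=\max_{s\in T}\exp\{t\langle\xi,\otimes\theta\rangle-t^2/2-t^2p\}.$$

If $\langle\xi,s_{-i}\rangle\ge\rho_{-i}t$ for some $s\in T$, then $\langle\xi,\otimes\theta\rangle\ge t(1+p)$, so $f(\xi)\ge e^{t^2/2}$. On the other hand, (3), the Claim and (4) give $Ef(\xi)\le Ef(G)\le e^{L_{-i}(t)}$. Markov's inequality completes the proof.

**Part (b).** Write $W=W_i$, and note that $W\ge\sqrt{2/\pi}$. Let $\Theta_k$ be the set of $\theta$ arising from $T$ with $p\le k$. Fix $\theta^\circ\in\Theta_0$. I cover each $\Theta_k$ by a small number of sets of small width.

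*Step 1: covering $\Theta_2$.* On $\Theta_2$ we have $\prod_j(1+p_j)\le e^2$, so $\{\otimes\theta:\theta\in\Theta_2\}$ has width at most $e^2W$. By (3) and (F2), a maximal 1-separated subset of $\Theta_2$ has size $N\le e^{CW^2}$. Hence $\Theta_2$ is a union of $N$ sets of diameter at most 2. By (3) and (F1), each of these has width at most $2e^2W$.

*Step 2: changing a single block.* Let $H$ consist of the vectors that equal $(\theta_j-\theta_j^\circ)/(1+p_j)$ in one block $j$, for some $s_j\in T_j$, and vanish in the other blocks. Note that $0\in H$.

For such a vector $v$, let $\bar v$ be the tensor with factor $v_j$ in position $j$ and $\theta^\circ_l$ in each other position $l$. This tensor has the form

$$\bar v=s'_{-i}/\rho_{-i}-{\otimes\theta^\circ}/(1+p_j),\qquad s'\in T.$$

The set of all $\bar v$ therefore has width at most $2W$.

Within one block, $v\mapsto\bar v$ is an isometry. Nonnegativity gives $\|\theta_j-\theta^\circ_j\|\le\sqrt2$, and so

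$$|\langle\theta_j-\theta_j^\circ,\theta_j^\circ\rangle|=\tfrac12\|\theta_j-\theta_j^\circ\|^2\le\|\theta_j-\theta_j^\circ\|/\sqrt2.$$

For $v,v'$ in different blocks $j,l$, it follows that

$$\langle\bar v,\bar v'\rangle=\langle v_j,\theta_j^\circ\rangle\langle v'_l,\theta_l^\circ\rangle\le\|v\|\|v'\|/2.$$

Consequently $\|\bar v-\bar v'\|^2\ge\|v-v'\|^2/2$. By (F1), $w(H)\le2\sqrt2\,W$.

*Step 3: covering $\Theta_k$.* Let $k\ge1$ be an integer, and let $\theta\in\Theta_k$. The blocks with $p_j>1$ satisfy $\sum(1+p_j)\le2k$. Their contribution to $\theta-\theta^\circ$ thus lies in $2k\operatorname{conv}H$.

Group the remaining blocks greedily, closing a group as soon as its sum of $p_j$ exceeds 1. This produces at most $k$ groups, each with sum at most 2. Since $T$ is a product, each group contributes an element of $\Theta_2-\theta^\circ$. Therefore

$$\Theta_k-\theta^\circ\subseteq\underbrace{(\Theta_2-\theta^\circ)+\dots+(\Theta_2-\theta^\circ)}_{k\text{ terms}}+2k\operatorname{conv}H.$$

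Width is additive under sums of sets, and it is unchanged by translations and convex hulls. By Steps 1 and 2, $\Theta_k$ is a union of at most $N^k$ sets of width at most $CkW$.

*Step 4: summation.* Every $\theta$ has squared norm $m-1$. Split the maximum in (4) according to $k-1\le p\le k$, and apply (F3) to each set from Step 3. This gives

$$e^{L_{-i}(t)}\le\sum_{k\ge1}\exp\{Ck(W^2+tW)-(k-1)t^2\}.$$

If $t/W$ exceeds a sufficiently large constant, then $t\ge3$ and $C(W^2+tW)\le t^2/8$. The sum is then at most $e^{t^2/8}/(1-e^{-7t^2/8})\le e^{t^2/4}$.

### A.3 Proof of Proposition 4

It suffices to prove the bound separately with $W_i+\sqrt{\log(1/\delta)}$ and with $\sqrt{\log(iK_i)}$ inside the parentheses.

**First bound.** Let $\|v\|_T=\max_{s\in T}|\langle v,s_{-i}\rangle|$. The variable $Z=\|G\|_T/\rho_{-i}$ has mean $W_i$ and variance at most 1. It also dominates the absolute value of a standard normal variable. Hence

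$$\operatorname{median}(Z)\ge\max\{W_i-1,\,2/3\}\ge W_i/3.\tag{5}$$

Since $\delta\le1/16$, the same domination gives $\Pr\{Z\ge c\sqrt{\log(1/\delta)}\}\ge8\delta$. Taking the larger of the two thresholds,

$$\Pr\{\|G\|_T\ge x\}\ge8\delta\qquad\text{for }x=c\rho_{-i}\big(W_i+\sqrt{\log(1/\delta)}\big).\tag{6}$$

Fix $s_i\in T_i$ and $b\in A_i$ with $s_i(b)\le1/2$. Consider the game with $u_i(b,\cdot)=v$ and all other payoffs zero. If $v\ge0$, then $\epsilon(s)=(1-s_i(b))\langle v,s_{-i}\rangle$.

In each model I construct a prior on $v$ and two random vectors $v^+,v^-$. Given the data, each of the two will have the posterior distribution of $v$. They will satisfy

$$\Pr\{v^+\ge0,\ v^-\ge0,\ \|v^+-v^-\|_T\ge c\tau x\}\ge7\delta/2.\tag{7}$$

On this event, any function $\tilde\epsilon$ has error at least $c\tau x/4$ for one of the two corresponding games. The probability of such an error, averaged over the prior, is then at least $7\delta/4>\delta$. Some game therefore has the required property.

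*Normal model.* Use the prior $N(M\mathbf 1,\tau^2I)$. The posterior is $N(\mu,\tau^2I/2)$ for some $\mu$ that depends on the data. Put $v^\pm=\mu\pm\tau G/\sqrt2$, with $G$ independent of the data. For large $M$, both vectors are nonnegative with probability at least $1-\delta$. Thus (6) gives (7).

*Bernoulli model.* Write $v_a=(1+\tanh\eta_a)/2$. Let the $\eta_a$ be independent, with density proportional to $(\cosh\eta)^ne^{-n\eta^2}$. Let $d_a$ be the number of ones minus the number of zeros observed at entry $a$. The likelihood is $e^{\eta d_a}/(2\cosh\eta)^n$, so the posterior of $\eta_a$ is exactly $N(d_a/(2n),1/(2n))$.

Define $v^\pm$ from $\eta_a^\pm=d_a/(2n)\pm G_a/\sqrt{2n}$, again with $G$ independent of the data. The event $\max_a|G_a|\le\sqrt n$ fails with probability at most $2|A|e^{-n/2}\le\delta$. On this event $|\eta_a^\pm|<2$, and so

$$v_a^+-v_a^-=\operatorname{sgn}(G_a)\,\Delta_a,\qquad\Delta_a\ge c|G_a|/\sqrt n,$$

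where $\Delta_a$ depends only on $d_a$ and $|G_a|$. Condition on the data and on all $|G_a|$, and apply (F4) to the signs. Together with (6), this gives (7).

**Second bound.** I use the standard chi-squared method for mixtures [Tsybakov, 2009]. Choose $s\in T$ with $\|s_j\|=\rho_j$ for all $j$. Every player $l$ has at least $K_l-1$ strategies of probability at most $1/2$. We can therefore choose $N=i+K_i-2$ distinct pairs $(l,b)$ with $l\le i$ and $s_l(b)\le1/2$. Put $h=\sqrt{\log(1+N)}$, so that $h^2\ge\frac12\log(iK_i)$. In the Bernoulli model, put $\sigma=1/2$.

In the base game all payoffs equal $1/2$, and $\epsilon(s)=0$. Alternative $(l,b)$ adds the vector

$$\Delta=\frac{h\sigma}{\sqrt n}\,\frac{s_{-l}}{\rho_{-l}}$$

to $u_l(b,\cdot)$. This is admissible in the Bernoulli model, because $h^2\le\log(2|A|)\le n$. Since $\rho_{-l}\ge\rho_{-i}$, every alternative has $\epsilon(s)\ge h\sigma\rho_{-i}/(2\sqrt n)$.

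The alternatives change disjoint sets of entries. Under the base game, their likelihood ratios are therefore independent with mean 1. Their second moments equal $e^{h^2}$ in the normal model, and $\prod_a(1+4\Delta_a^2)^n\le e^{h^2}$ in the Bernoulli model.

The uniform mixture of the alternatives thus has chi-squared divergence at most $(e^{h^2}-1)/N=1$ from the base game. Its total variation distance from the base game is at most $1/2$. Consequently, in one of these games the estimator errs at $s$ by at least $h\sigma\rho_{-i}/(4\sqrt n)$ with probability at least $1/4>\delta$.

### A.4 Proof of Lemma 7

Let $D_i(s)\le t$. For each $j\ne i$, use the notation of Definition 3 with $x=s_j$, and write $\|z\|_\lambda=\sum_k\lambda_kz^*_k$.

Let $N_j$ be the last index $k$ with $ty_k^*\ge\lambda_k$, or 0 if there is none. Let $B_j$ be the positions of the $N_j$ largest entries of $|y|$. Each of the first $N_j$ terms of $F_{s_j}(t)$ is at least $\lambda_{N_j}^2$. Hence

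$$\sum_jN_j\le\sum_jN_j\log(eK_j/N_j)\le t^2.$$

There are at most $m^{t^2}$ choices of $(N_j)$. For each of them there are $\prod_j\binom{K_j}{N_j}\le e^{t^2}$ choices of $(B_j)$.

Let $z_j$ equal $y$ outside $B_j$ and zero on $B_j$. Its $k$-th largest absolute entry is $y^*_{N_j+k}$, or zero if $N_j+k>K_j$. This is at most $\min\{y_k^*,\lambda_k/t\}$. Thus

$$\sum_j\|z_j\|_\lambda\le\frac1t\sum_jF_{s_j}(t)\le t.$$

The remainder $h_j=\theta_j-z_j$ equals $\theta_j$ on $B_j$ and $\mu$ elsewhere. At least half of the entries of $\theta_j$ are at least $\mu$, so $K_j\mu^2\le2$ and $\|h_j\|^2\le3$. If $N_j=0$, then $h_j=(1+\alpha_j)\mathbf 1/\sqrt{K_j}$, where $|\alpha_j|\le\|z_j\|\le\|z_j\|_\lambda$.

For fixed $(B_j)$, the concatenation of the $h_j$ with $N_j\ge1$ lies in a fixed subspace of dimension at most $2t^2$. Its norm is at most $\sqrt{3m}$. Cover this region by $(1+2\sqrt{3m})^{2t^2}$ unit balls of the subspace. The choices of $(B_j)$ and of a ball divide the vectors $\theta$ into at most $e^{Ct^2\log m}$ cells. By the rearrangement inequality, each cell has width at most

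$$\sqrt2\,t+t\,E\max_j\left(\max_k\frac{g^*_{j,k}}{\lambda_k}+\frac{|\langle g_j,\mathbf 1\rangle|}{\sqrt{K_j}}\right),\tag{8}$$

where $g^*_{j,k}$ is the $k$-th largest absolute entry of the block $g_j$.

To bound this expectation, let $Q_j=K_j^{-1}\sum_a\exp(g_{j,a}^2/4)$. Then $Q_j\ge1$ and $EQ_j=\sqrt2$. The inequality $k\exp((g^*_{j,k})^2/4)\le K_jQ_j$ gives $(g^*_{j,k})^2\le4\lambda_k^2\log(eQ_j)$. By Jensen's inequality,

$$E\max_j\sqrt{\log(eQ_j)}\le\sqrt{\log(e\sqrt2\,m)}.$$

The variables $\langle g_j,\mathbf 1\rangle/\sqrt{K_j}$ are standard normal, so (8) is at most $Ct\sqrt{\log m}$.

By (3) and (F1), the same bound holds for the image of each cell under $\theta\mapsto\otimes\theta$. These images consist of unit vectors. By (F3), taking their union adds at most $Ct\sqrt{\log m}$ to the width.

### A.5 Proof of Lemma 8

I first show that $L_j(t)\ge cF_{s_j}(t)$. Since $r!\ge(r/e)^r$,

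$$\sum_{k\le r}\lambda_k^2\le2r\lambda_r^2,\qquad\text{and hence}\qquad\sum_{k\le r}\lambda_k\le\sqrt2\,r\lambda_r.\tag{9}$$

Consider the positive and negative parts of $ty=t(\theta_j-\mu\mathbf 1)$. Each has at most $K_j/2$ nonzero entries. Ranking an entry within its own part can only increase its weight $\lambda_k$. So one of the two parts, say $z$, satisfies

$$\sum_k\lambda_k\min\{\lambda_k,z_k^*\}\ge F_{s_j}(t)/2.$$

Let $N$ be the last index with $z_N^*\ge\lambda_N$, and let $v=\min\{z,\lambda_N\}$ entrywise. If there is no such index, let $v=z$. Then $v_k^*\le\lambda_k$ for all $k$, so $\|v\|^2\le\|v\|_\lambda$. The first $N$ terms of $\|v\|_\lambda$ sum to at least $N\lambda_N^2$, and the later terms equal $\lambda_kz^*_k$. By (9), $\|v\|_\lambda\ge F_{s_j}(t)/4$.

For $r\le K_j/2$, take $r$ disjoint groups of $\lfloor K_j/r\rfloor$ coordinates. Summing the maxima of $g$ over these groups shows that the expected sum of the $r$ largest entries of $g$ is at least $cr\lambda_r$. Summation by parts and (9) now give

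$$E\max_\pi\langle g,\pi v\rangle\ge c_0\|v\|_\lambda,$$

where $\pi$ ranges over permutations and $c_0\in(0,1]$ is universal.

The vector $v$ is obtained by applying one 1-Lipschitz function to every entry of $t\theta_j$. Hence $\pi(t\theta_j)\mapsto\pi(c_0v)$ is a contraction. All elements of $T_j$ have the same norm, so the last term in Definition 2 vanishes. The Claim in A.2 and Jensen's inequality give

$$L_j(t)\ge c_0^2\|v\|_\lambda-\tfrac12c_0^2\|v\|^2\ge\tfrac18c_0^2F_{s_j}(t).$$

Finally, Proposition 3(b) at $t_0=CW_i$ yields $\sum_{j\ne i}F_{s_j}(t_0)\le\kappa t_0^2$, where $\kappa=2/c_0^2\ge1$. Since $F_x(t)/t$ is nonincreasing, $\sum_{j\ne i}F_{s_j}(\kappa t_0)\le(\kappa t_0)^2$. Therefore $D_i(s)\le\kappa t_0$.

### A.6 Proof of Theorem 9

**Part (a).** For $r>0$, the function $\xi\mapsto\exp(r\sup_{v\in V_{i,t}}\langle\xi,v\rangle)$ is convex. Lemma 2, Lemma 7, (F3) and Markov's inequality therefore give

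$$\Pr\Big\{\sup_{v\in V_{i,t}}\langle\xi_{ibb'},v\rangle>Ct\sqrt{\log m}+r\Big\}\le e^{-r^2/2}.$$

Take $r^2=2\log(mK_i^2t(t+1)/\delta)$. Summed over $i,b,b'$ and all integers $t\ge1$, these probabilities total at most $\delta$. Outside these events, apply Lemma 2 and use $t=\lceil D_i(s)\rceil\le2D_i(s)$. The result follows because $r\le C(t\sqrt{\log m}+\sqrt{\log(K_i/\delta)})$.

**Part (b).** Apply Proposition 4 and Lemma 8 to the family of relabelings of $s$, with a player who attains the maximum in $\beta(s)$.

**Part (c).** Let $T_j=\{x\in S_j:\|x\|^2=1/2\}$, which is the circle inscribed in the simplex. The normalized vectors $\theta_j$ form a circle of radius $1/\sqrt3$. Completing the square,

$$e^{L_j(t)}=(2\pi)^{-3/2}\int_{\mathbb R^3}\max_{\theta_j}e^{-\|z-t\theta_j\|^2/2}\,dz\ge ct,$$

because the unit neighborhood of a circle of radius $t/\sqrt3$ has volume at least $ct$. By the Claim in A.2, we also have $L_j(t)\ge L_j(1)>0$ for $t\ge1$.

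By definition, $t_i^*\ge1$ and $(t_i^*)^2\ge2(m-1)L_j(t_i^*)$. The second lower bound on $L_j$ gives $t_i^*\ge c\sqrt m$. Substituting this into the first improves it to $t_i^*\ge c\sqrt{m\log m}$. Thus

$$\gamma^*(T,\delta)\ge c\tau\,2^{-(m-1)/2}\sqrt{m\log m}.$$

On the other hand, (9) gives $F_x(t)\le6$, so $D_i(s)\le\sqrt{6m}$. Since $m\ge\log(1/\delta)$, we have $\beta(s)\le C\tau2^{-(m-1)/2}\sqrt m$ throughout $T$. Theorem 5(b) now forces $M\ge c\sqrt{\log m}$.

### A.7 Proofs of Corollaries 10 and 11

For Corollary 10, we have $\rho_{-i}=k^{-(m-1)/2}$ and $L_j\le\log\binom Kk\le k\lambda_k^2$. Since $k\lambda_k^2\ge\log(eK)$, the term $\log(i(i+1)K^2)$ is at most $Cmk\lambda_k^2$. This proves the upper bound on $\gamma^*$.

For the lower bound, $T$ is the family of relabelings of one profile $s$. For each player, $|y|$ has exactly $k$ nonzero entries, all equal to $k^{-1/2}$. Hence

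$$F_{s_j}(t)\ge k\lambda_k\min\{\lambda_k,t/\sqrt k\},$$

which implies $D_i(s)\ge\lambda_k\sqrt{(m-1)k}$. Comparing Theorems 5(a) and 9(b) in the normal model gives $\gamma^*\ge c\beta(s)$, as required, when $\delta\le1/16$. For larger $\delta$, use Lemma 8 and the inequality $W_i\le3t_i^*$ proved in A.8.

For Corollary 11, a median minimizes the sum of absolute deviations. Thus $\|y\|_1\le\|\theta_j\|_1=1/\|s_j\|$, and $F_{s_j}(t)\le t\sqrt{\log(eK)}/\|s_j\|$. It follows that $D_i(s)\le\sqrt{\log(eK)}\sum_{j\ne i}\|s_j\|^{-1}$, and so

$$\|s_{-i}\|D_i(s)\le m\sqrt{\log(eK)}\;k(s)^{-(m-2)/2}.$$

Also $\|s_{-i}\|\le k(s)^{-(m-2)/2}$. Now apply Theorem 9(a) with $\hat\epsilon(s)=0$.

### A.8 Proof of Proposition 12

Fix a player $i$ with samples $U_{a,1},\dots,U_{a,n}$ at each profile $a$. Let $\psi(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$, which satisfies $e^{\pm\psi(x)}\le1\pm x+x^2/2$. For a nonzero $v\in\mathbb R^A$ and $q>0$, put $\nu=q/(\tau\|v\|)$ and

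$$M_q(v)=\frac1\nu\sum_{a\in A}\sum_{k=1}^n\psi(\nu v_aU_{a,k}/n).$$

Set $M_q(0)=0$. By independence, $E\exp\{\pm\nu(M_q(v)-\langle v,u_i\rangle)\}\le e^{q^2/2}$. Hence

$$\Pr\{|M_q(v)-\langle v,u_i\rangle|>q\tau\|v\|\}\le2e^{-q^2/2}.\tag{10}$$

Now let $V\subseteq\mathbb R^A$ consist of vectors of norm at most $\rho$, and let $r\ge1$. Take the maps $\pi_l$ from (F5). Let $l_0$ be the least integer with $2^{l_0}\ge r^2$, and put $q_l=4\cdot2^{l/2}$. Estimate $\langle v,u_i\rangle$ by

$$M_{q_{l_0}}(\pi_{l_0}v)+\sum_{l>l_0}M_{q_l}(\pi_lv-\pi_{l-1}v),$$

or by zero if the series diverges.

At most $2^{2^{l+1}}$ vectors occur at level $l$. The union of their exceptional events in (10) has probability at most

$$\sum_{l\ge l_0}2\cdot2^{2^{l+1}}e^{-8\cdot2^l}\le e^{-r^2}.$$

Outside this union, (F5) shows that the series converges for every $v\in V$, with error at most

$$C\tau(w(V)+r\rho).\tag{11}$$

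For each $i$ and $b\ne b'$, apply this to $V=\{(\mathbf 1_b-\mathbf 1_{b'})\otimes s_{-i}:s\in T\}$, where $\mathbf 1_b$ is the indicator vector of $b$. Use $r=r_i$ with $r_i^2=\log(i(i+1)K_i^2/\delta)$, and substitute the resulting estimates into (2). With probability at least $1-\delta$, the regret error throughout $T$ is at most $C\tau\max_i\rho_{-i}(W_i+r_i)$.

Since $L_{-i}\ge0$, we have $r_i\le t_i^*$. Proposition 3(a), applied to $G$ and to $-G$, gives $\Pr\{\|G\|_T\ge\rho_{-i}t_i^*\}\le\delta/4<1/2$. By (5), $W_i\le3t_i^*$. This proves the first assertion.

For the second, apply (11) to each set $(\mathbf 1_b-\mathbf 1_{b'})\otimes V_{i,t}$ with $r^2=\log(mK_i^2t(t+1)/\delta)$. At a profile $s$, use the estimates for $t=\lceil D_i(s)\rceil$, multiplied by $\|s_{-i}\|$. Lemma 7 and the union bound of A.6 complete the proof.
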